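\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\mathcal{X}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\avx}{\overline{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{A Short Analysis of Adaptive Accelerated Methods\\ with Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the minimization of an average of $n$ convex $\beta$-smooth functions and a convex regularizer when $\beta$ is unknown. Liu, Nguyen, Ene and Nguyen proved that their algorithm AdaVRAE reaches expected error $\epsilon$ with $\bigO(n\log\log n+\sqrt{n\beta/\epsilon})$ gradient evaluations. We give a short proof of this theorem, with the same algorithm, parameters and assumptions, and with a smaller constant. The proof compares each gradient estimate with the gradient at the checkpoint instead of with its own mean. One application of smoothness then controls the entire growth of the step size parameter. No smoothness inequality between consecutive iterates is needed, and the cost of adaptivity is the maximum of a concave quadratic in one variable. We also give a short proof of the guarantee for the companion algorithm AdaVRAG.
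\end{abstract}

\section{Introduction}

This paper concerns the composite finite-sum problem
\begin{equation}\label{eq:problem}
\min_{x\in\dom}\Big\{F(x)=\frac1n\sum_{i=1}^n f_i(x)+h(x)\Big\},
\end{equation}
in which the $f_i$ are convex and $\beta$-smooth, $h$ is convex, and $\dom$ is convex and compact. Accelerated variance reduced (VR) methods solve it to accuracy $\epsilon$ with $\bigO(n\log\log n+\sqrt{n\beta/\epsilon})$ gradient evaluations \cite{song}, close to the lower bound $\Omega(n+\sqrt{n\beta/\epsilon})$ of \cite{woodworth}. The main theorem of Liu, Nguyen, Ene and Nguyen \cite{liu} says that their extra-gradient method AdaVRAE attains this complexity without knowing $\beta$.

AdaVRAE chooses its steps from the differences $g_t-g_{t-1}$ of successive gradient estimates, and the main task of the analysis is to pay for these differences. In \cite{liu}, each difference is split into two noise terms and a difference of true gradients. The noise is charged to the checkpoint. The difference of true gradients is charged to a second smoothness inequality, between consecutive iterates, and this imposes an extra condition on the averaging weights. The remaining error is divided into two sums, one of which is cut at the time when the step size parameter crosses a threshold.

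\begin{table}[t]
\centering\small
\caption{Ingredients of three proofs of the adaptive rate $\bigO(n\log\log n+\sqrt{n\beta/\epsilon})$.}
\label{tb:comparison}
\vspace{0.1in}
\begin{tabular}{lcccc}
\toprule
Proof & Algorithm & Smoothness, iterate & Smoothness, iterate & Threshold on\\
 & & to checkpoint & to iterate & the step size\\
\midrule
Liu et al.\ \cite{liu} & AdaVRAE & Used & Used & Hitting time\\
Rodomanov et al.\ \cite{rodomanov} & UniFastSvrg & Used & Used & Truncation\\
\textbf{This paper} & AdaVRAE & Used & Not used & None\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Our contributions:} We show that the checkpoint alone pays for the whole difference. Within an epoch, all the estimates contain the same summand $\nabla f(u)$, the full gradient at the checkpoint $u$, and it cancels in $g_t-g_{t-1}$. The bound that is normally used for the variance of $g_t$ already holds for its second moment about $\nabla f(u)$. This removes the three-way split, the second smoothness inequality and the condition that comes with it. We then observe that all the remaining errors telescope to a concave quadratic in the last step size parameter, so no threshold is needed. Table~\ref{tb:comparison} lists these differences.

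The complete proof is in Appendix~\ref{sec:A}. It relies only on the two textbook inequalities of Section~\ref{sec:notation}. Appendix~\ref{sec:B} treats AdaVRAG, the second algorithm of \cite{liu}, and is not needed for the main theorem. There the one-step estimate is that of \cite{liu}, and the simplification is limited to the residual term and the parameter check.

\subsection{Related work}

\textbf{Variance reduced gradient methods:} The gradient estimator is that of SVRG \cite{svrg}. Katyusha \cite{katyusha} mixes the checkpoint into the query point so that a Bregman divergence cancels the variance; see also \cite{varag}. The term $n\log\log n$ comes from \cite{song}. The second moment bound that we use is the usual intermediate step in the proof of the variance bound, including the proof in \cite[Lemma A.2]{liu}. Comparing an estimate with the value at the checkpoint has a precedent in the method of Alacaoglu and Malitsky \cite{alacaoglu} for variational inequalities, whose extrapolation step uses that value. AdaVRAE extrapolates with $g_{t-1}$, and we make the comparison only in the analysis.

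\textbf{Acceleration through online learning:} Bounding the error at a running average by a regret is the anytime online-to-batch conversion of Cutkosky \cite{cutkosky}. Joulani et al.\ \cite{joulani} kept the Bregman terms in this conversion and applied it to accelerated and VR methods; a recent account is \cite{yan}. Lemma~\ref{lem:average} is an instance of their idea. Lemma~\ref{lem:regret} is a regret bound of the known optimistic type \cite{rakhlin}, for the update that \cite{liu} takes from \cite{ene}. We prove both directly and claim neither as new.

\textbf{Adaptive methods with variance reduction:} The closest later work is by Rodomanov, Jiang and Stich \cite[Theorem 6.3]{rodomanov}. They obtain the same rate for a different and simpler algorithm, in a framework that also covers inexact oracles. Their key inequality (3.1) handles the smoothness of $f$ and the variances separately, and truncates the step size parameter at a virtual level. Absorbing an AdaGrad regret into a negative term by maximizing a quadratic is a familiar device \cite{levy}. It is used for unaccelerated VR methods in \cite{adasvrg,batardiere}, and for one of the two residual sums in \cite[Lemma A.10]{liu}. Here it handles the whole residual.

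\subsection{Notation and problem setup}\label{sec:notation}

The norm is Euclidean. Each $f_i:\R^d\to\R$ is convex with a $\beta$-Lipschitz gradient, where $\beta>0$, and $f=\frac1n\sum_i f_i$. The set $\dom$ is convex and compact with diameter $D$, and $h:\dom\to\R$ is convex. As in \cite{liu}, problem \eqref{eq:problem} is assumed to have a minimizer $x^*$, and the proximal subproblems are assumed to be solvable. A full gradient counts as $n$ gradient evaluations. Inside $\bigO(\cdot)$, an iterated logarithm is understood to be at least $1$. We write $w^+=\max\{w,0\}$, $\log^+w=(\log w)^+$, and
\[
\Delta(x)=F(x)-F(x^*),\qquad B(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}\ge0 .
\]

We use two standard facts. The first is \cite[Theorem 2.1.5]{nesterov}, applied to each $f_i$ and averaged:
\begin{equation}\label{eq:smooth}
\frac1{2\beta n}\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^2\le B(x,y)\le\frac\beta2\|x-y\|^2 .
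\end{equation}
The second is that if $p$ minimizes a $\mu$-strongly convex function $\psi$ over $\dom$, then
\begin{equation}\label{eq:growth}
\psi(p)\le\psi(x)-\frac\mu2\|x-p\|^2\qquad\text{for all }x\in\dom .
\end{equation}

\section{The algorithms and their convergence guarantees}

Algorithms~\ref{alg:AdaVRAE} and~\ref{alg:AdaVRAG} are those of \cite{liu}, with the epoch length $n$ prescribed there. We omit the epoch index from the inner variables. In Algorithm~\ref{alg:AdaVRAE}, $W_s$ is the weight called $A^{(s)}_{T_s}$ in \cite{liu}. All indices $i_t$ are independent and uniform in $\{1,\dots,n\}$. Throughout,
\[
s_0=\lceil\log_2\log_2 4n\rceil,\qquad\text{so that}\qquad (4n)^{-2^{-s_0}}\ge\tfrac12 .
\]

\begin{algorithm}[t]
\caption{AdaVRAE \cite{liu}}\label{alg:AdaVRAE}
\begin{tabbing}
\quad\=\quad\=\kill
\textbf{Input:} $u^{(0)}\in\dom$. \textbf{Parameters:} $\{a^{(s)}\}$, $W_0$, $\gamma>0$, $\eta>0$.\\
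$z_0=u^{(0)}$, $\gamma_0=\gamma$, $g_0=\nabla f(u^{(0)})$\\
\textbf{for} $s=1$ to $S$:\\
\>$a=a^{(s)}$, $u=\avx_0=u^{(s-1)}$, $A_0=W_{s-1}-na^2$\\
\>\textbf{for} $t=1$ to $n$:\\
\>\>$x_t=\arg\min_{x\in\dom}\big\{a\ip{g_{t-1}}{x}+ah(x)+\frac{\gamma_{t-1}}2\|x-z_{t-1}\|^2\big\}$\\[2pt]
\>\>$A_t=A_{t-1}+a+a^2$, \ $\avx_t=(A_{t-1}\avx_{t-1}+ax_t+a^2u)/A_t$\\[2pt]
\>\>$g_t=\nabla f_{i_t}(\avx_t)-\nabla f_{i_t}(u)+\nabla f(u)$ if $t<n$, and $g_t=\nabla f(\avx_t)$ if $t=n$\\[2pt]
\>\>$\gamma_t=\big(\gamma_{t-1}^2+a^2\|g_t-g_{t-1}\|^2/\eta^2\big)^{1/2}$\\[2pt]
\>\>$z_t=\arg\min_{z\in\dom}\big\{a\ip{g_t}{z}+ah(z)+\frac{\gamma_{t-1}}2\|z-z_{t-1}\|^2+\frac{\gamma_t-\gamma_{t-1}}2\|z-x_t\|^2\big\}$\\[2pt]
\>$u^{(s)}=\avx_n$, $W_s=A_n$; the next epoch takes $(z_n,\gamma_n,g_n)$ as its $(z_0,\gamma_0,g_0)$\\
\textbf{return} $u^{(S)}$
\end{tabbing}
\end{algorithm}

\begin{thm}[Convergence of AdaVRAE]\label{thm:main}
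Run Algorithm~\ref{alg:AdaVRAE} with any $\gamma,\eta>0$ and with
\[
W_0=\frac54,\qquad
a^{(s)}=\begin{cases}(4n)^{-2^{-s}}&1\le s\le s_0,\\[2pt] \frac{2(s-s_0)+1}{6}&s>s_0.\end{cases}
\]
Let $V$ be any number such that
\[
V\ge\frac52\Delta(u^{(0)})+\gamma\|u^{(0)}-x^*\|^2+\frac{\beta(D^2+2\eta^2)^2}{\eta^2}.
\]
Then $\E[F(u^{(S)})-F(x^*)]\le\epsilon$ is reached after a number of individual gradient evaluations equal to
\begin{equation}\label{eq:complexity}
\#\mathrm{grads}=\begin{cases}
\bigO\big(n\log\log\frac V\epsilon\big)&\text{if }\epsilon\ge\frac Vn,\\[3pt]
\bigO\Big(n\log\log n+\sqrt{\frac{nV}\epsilon}\Big)&\text{if }\epsilon<\frac Vn.
\end{cases}
\end{equation}
For $\eta=\Theta(D)$ one may take $V=\bigO\big(\Delta(u^{(0)})+(\gamma+\beta)D^2\big)$.
\end{thm}

The last sentence gives Theorem 2.1 of \cite{liu}. Its explicit form, Theorem A.1 there, has $16\beta(D^4+2\eta^4)/\eta^2$ as the last term of $V$. That form follows as well, since $(D^2+2\eta^2)^2\le3(D^4+2\eta^4)$.

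\begin{algorithm}[t]
\caption{AdaVRAG \cite{liu}}\label{alg:AdaVRAG}
\begin{tabbing}
\quad\=\quad\=\kill
\textbf{Input:} $u^{(0)}\in\dom$. \textbf{Parameters:} $\{a^{(s)}\}$, $\{q^{(s)}\}$, $\gamma>0$, $\eta>0$.\\
$x_0=u^{(0)}$, $\gamma_0=\gamma$\\
\textbf{for} $s=1$ to $S$:\\
\>$a=a^{(s)}$, $q=q^{(s)}$, $u=u^{(s-1)}$, $\avx_0=ax_0+(1-a)u$; compute $\nabla f(u)$\\
\>\textbf{for} $t=1$ to $n$:\\
\>\>$g_t=\nabla f_{i_t}(\avx_{t-1})-\nabla f_{i_t}(u)+\nabla f(u)$\\[2pt]
\>\>$x_t=\arg\min_{x\in\dom}\big\{\ip{g_t}{x}+h(x)+\frac{q\gamma_{t-1}}2\|x-x_{t-1}\|^2\big\}$\\[2pt]
\>\>$\avx_t=ax_t+(1-a)u$, \ $\theta_t=\|x_t-x_{t-1}\|^2/\eta^2$\\[2pt]
\>\>Option I: $\gamma_t=\gamma_{t-1}\sqrt{1+\theta_t}$. \quad Option II: $\gamma_t=\gamma_{t-1}+\theta_t$\\[2pt]
\>$u^{(s)}=\frac1n\sum_{t=1}^n\avx_t$; the next epoch takes $(x_n,\gamma_n)$ as its $(x_0,\gamma_0)$\\
\textbf{return} $u^{(S)}$
\end{tabbing}
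\end{algorithm}

\begin{thm}[Convergence of AdaVRAG]\label{thm:second}
Let $c=\frac{3+\sqrt{33}}4$. Run Algorithm~\ref{alg:AdaVRAG} with $\gamma,\eta>0$, where $2\eta^2>D^2$ under Option I, and with
\[
a^{(s)}=\begin{cases}1-(4n)^{-2^{-s}}&1\le s\le s_0,\\[2pt] \frac c{s-s_0+2c}&s>s_0,\end{cases}
\qquad
q^{(s)}=\begin{cases}\frac1{(1-a^{(s)})a^{(s)}}&1\le s\le s_0,\\[4pt] \frac{8(2-a^{(s)})a^{(s)}}{3(1-a^{(s)})}&s>s_0.\end{cases}
\]
Then the guarantee \eqref{eq:complexity} holds for every positive $V\ge\frac12\Delta(u^{(0)})+\gamma\|u^{(0)}-x^*\|^2+R$, where
\[
R=\begin{cases}
2\beta(\eta^2+D^2)\log^+\frac{2\beta(\eta^2+D^2)}{(2\eta^2-D^2)\gamma}&\text{for Option I},\\[4pt]
(2D^2+\beta\eta^2)^2/(2\eta^2)&\text{for Option II}.
\end{cases}
\]
\end{thm}

For a fixed ratio $\eta/D$, we have $R=\bigO((\gamma+\beta\log^+\frac\beta\gamma)D^2)$ under Option I and $R=\bigO((1+\beta^2)D^2)$ under Option II. This gives Theorem 2.2 of \cite{liu}, in which $\gamma$ is a constant. Our explicit values of $R$ differ from those in Theorem B.1 there, and they are not smaller for every choice of parameters.

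\subsection{Analysis outline}

Consider one epoch of AdaVRAE, and let $\mathcal B=a^2\sum_{t=1}^nB(u,\avx_t)$. The proof combines three estimates, each valid in expectation.
\begin{enumerate}
\item The weighted error $W_s\Delta(u^{(s)})$ increases by at most the regret of the points $x_t$, minus $\mathcal B$. This is Jensen's inequality.
\item Up to telescoping distances, the regret is at most $(\eta^2+D^2/2)(\gamma_n-\gamma_0)$. This is strong convexity of the proximal objective.
\item The term $\mathcal B$ is at least $\frac{\eta^2}{8\beta}(\gamma_n^2-\gamma_0^2)$. This is the comparison with $\nabla f(u)$, and it is the only use of smoothness.
\end{enumerate}
An increase in $\gamma_t$ thus has a linear cost and a quadratic gain. Both telescope over the epochs, and the net cost is bounded whatever the final value of $\gamma_t$.

\appendix

\section{Analysis of Algorithm~\ref{alg:AdaVRAE}}\label{sec:A}

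This section proves Theorem~\ref{thm:main}. The only condition that we need on the weights is $A_0\ge0$ in each epoch, which makes every $\avx_t$ a convex combination of points of $\dom$. It is a numerical fact, checked in Lemma~\ref{lem:weights}.

Fix an epoch, and let $\E_t$ denote expectation conditional on all indices drawn before its iteration $t$. These indices determine $x_t$ and $\avx_t$, and $\E_t[g_t]=\nabla f(\avx_t)$. Also $g_0=\nabla f(u)$, by the initialization and because every epoch ends with a full gradient. We begin with the key estimate.

\begin{lem}[Comparison with the checkpoint]\label{lem:key}
In every epoch,
\[
\E\sum_{t=1}^n\|g_t-g_{t-1}\|^2\le8\beta\,\E\sum_{t=1}^nB(u,\avx_t).
\]
\end{lem}

\begin{proof}
The vector $g_t-g_0$ equals $\nabla f_i(\avx_t)-\nabla f_i(u)$ for a uniform index $i$ if $t<n$, and it equals the average of these vectors if $t=n$. By \eqref{eq:smooth}, together with convexity of $\|\cdot\|^2$ when $t=n$, we have $\E_t\|g_t-g_0\|^2\le2\beta B(u,\avx_t)$. It remains to note that
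\[
\sum_{t=1}^n\|g_t-g_{t-1}\|^2\le\sum_{t=1}^n\big(2\|g_t-g_0\|^2+2\|g_{t-1}-g_0\|^2\big)\le4\sum_{t=1}^n\|g_t-g_0\|^2.\qedhere
\]
\end{proof}

\subsection{Single iteration progress}

Define
\[
r_t=a\big(\ip{g_t}{x_t-x^*}+h(x_t)-h(x^*)\big),\qquad
P_t=\frac{\gamma_t}2\|z_t-x^*\|^2,\qquad
C=\eta^2+\frac{D^2}2 .
\]
We first bound the error in terms of the regret $r_t$.

\begin{lem}\label{lem:average}
In every iteration,
\[
A_t\Delta(\avx_t)\le A_{t-1}\Delta(\avx_{t-1})+\E_t[r_t]+a^2\Delta(u)-a^2B(u,\avx_t).
\]
\end{lem}

\begin{proof}
The function $\ell(x)=\Delta(x)-B(x,\avx_t)$ is the sum of $h$ and an affine function with gradient $\nabla f(\avx_t)=\E_t[g_t]$. In particular it is convex, so
\[
A_t\Delta(\avx_t)=A_t\ell(\avx_t)\le A_{t-1}\ell(\avx_{t-1})+a\ell(x_t)+a^2\ell(u).
\]
Since $B\ge0$, we have $\ell(\avx_{t-1})\le\Delta(\avx_{t-1})$ and $\ell(x^*)\le0$. The latter gives $a\ell(x_t)\le a(\ell(x_t)-\ell(x^*))=\E_t[r_t]$.
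\end{proof}

Next we bound the regret in terms of the increase in $\gamma_t$.

\begin{lem}\label{lem:regret}
In every iteration, $r_t\le P_{t-1}-P_t+C(\gamma_t-\gamma_{t-1})$.
\end{lem}

\begin{proof}
Let $\psi$ be the $\gamma_t$-strongly convex objective that defines $z_t$, and let $e=a(g_t-g_{t-1})$. The function $\psi-\ip{e}{\cdot}$ is the objective that defines $x_t$ plus $\frac{\gamma_t-\gamma_{t-1}}2\|\cdot-x_t\|^2$, so $x_t$ minimizes it. Apply \eqref{eq:growth} to this function, and then Young's inequality and \eqref{eq:growth} for $\psi$:
\[
\psi(x_t)\le\psi(z_t)+\ip{e}{x_t-z_t}-\frac{\gamma_t}2\|x_t-z_t\|^2\le\psi(x^*)-P_t+\frac{\|e\|^2}{2\gamma_t}.
\]
Write out $\psi(x_t)$ and $\psi(x^*)$, and drop $\frac{\gamma_{t-1}}2\|x_t-z_{t-1}\|^2$ from the left side. This gives
\begin{equation}\label{eq:regret}
r_t\le P_{t-1}-P_t+\frac{\gamma_t-\gamma_{t-1}}2\|x_t-x^*\|^2+\frac{\|e\|^2}{2\gamma_t}.
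\end{equation}
Finally, $\|x_t-x^*\|\le D$ and $\|e\|^2=\eta^2(\gamma_t^2-\gamma_{t-1}^2)\le2\eta^2\gamma_t(\gamma_t-\gamma_{t-1})$.
\end{proof}

\subsection{Single epoch progress and final output}

Adding the three estimates bounds the error of the output.

\begin{lem}\label{lem:output}
For all $S\ge1$, we have $W_S\,\E[\Delta(u^{(S)})]\le V/2$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:key} and the update of $\gamma_t$,
\[
a^2\,\E\sum_{t=1}^nB(u,\avx_t)\ge\frac{\eta^2}{8\beta}\,\E[\gamma_n^2-\gamma_0^2].
\]
Sum Lemmas~\ref{lem:average} and~\ref{lem:regret} over epoch $s$. Since $\avx_0=u=u^{(s-1)}$ and $A_0+na^2=W_{s-1}$, we obtain
\[
\E\big[W_s\Delta(u^{(s)})-W_{s-1}\Delta(u^{(s-1)})\big]
\le\E\Big[P_0-P_n+C(\gamma_n-\gamma_0)-\frac{\eta^2}{8\beta}(\gamma_n^2-\gamma_0^2)\Big].
\]
Every term telescopes over $s$. If $\Gamma\ge\gamma$ is the last value of $\gamma_t$ in epoch $S$, then
\[
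W_S\,\E[\Delta(u^{(S)})]\le\frac54\Delta(u^{(0)})+\frac\gamma2\|u^{(0)}-x^*\|^2+\E\Big[C(\Gamma-\gamma)-\frac{\eta^2}{8\beta}(\Gamma^2-\gamma^2)\Big].
\]
As $\Gamma^2-\gamma^2\ge(\Gamma-\gamma)^2$, the last bracket is at most
\[
\max_{w\in\R}\Big\{Cw-\frac{\eta^2}{8\beta}w^2\Big\}=\frac{2\beta C^2}{\eta^2}=\frac{\beta(D^2+2\eta^2)^2}{2\eta^2}.\qedhere
\]
\end{proof}

\subsection{Parameter choice and bound}

\begin{lem}\label{lem:weights}
With the parameters of Theorem~\ref{thm:main}, every epoch has $A_0\ge0$. Moreover,
\[
W_s\ge\tfrac14(4n)^{1-2^{-s}}\quad(0\le s\le s_0),\qquad W_{s_0+m}\ge\frac{nm^2}6\quad(m\ge1).
\]
\end{lem}

\begin{proof}
The updates give $W_s=W_{s-1}+na^{(s)}$. Set $a^{(0)}=\frac1{4n}$, so that $W_0\ge na^{(0)}$. Then $W_s\ge na^{(s)}$ for all $s\ge0$, which is the first bound. Since $a^{(s_0)}\ge\frac12$, for $m\ge0$ we have
\[
W_{s_0+m}\ge\frac n2+n\sum_{j=1}^m\frac{2j+1}6=\frac n6\big((m+1)^2+2\big),
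\]
which implies the second. For $1\le s\le s_0$, we get $A_0=W_{s-1}-n(a^{(s)})^2=W_{s-1}-na^{(s-1)}\ge0$. For $s=s_0+m$ with $m\ge1$, we get
\[
A_0\ge\frac n6(m^2+2)-\frac n{36}(2m+1)^2=\frac n{36}\big(2(m-1)^2+9\big)>0.\qedhere
\]
\end{proof}

\subsection{Putting it all together}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Running $S\ge1$ epochs takes at most $n+3nS$ gradient evaluations. By Lemma~\ref{lem:output}, it suffices to reach $W_S\ge V/(2\epsilon)$. We use Lemma~\ref{lem:weights}.
\begin{itemize}
\item If $\epsilon\ge V/n$, let $N=4\max\{1,V/\epsilon\}\le4n$ and $S=\lceil\log_2\log_2N\rceil$. Then $1\le S\le s_0$ and $N^{2^{-S}}\le2$, so $W_S\ge\frac14N^{1-2^{-S}}\ge N/8\ge V/(2\epsilon)$.
\item If $\epsilon<V/n$, let $m=\lceil\sqrt{3V/(n\epsilon)}\,\rceil$ and $S=s_0+m$. Then $W_S\ge nm^2/6\ge V/(2\epsilon)$.
\end{itemize}
In both cases $n+3nS$ satisfies \eqref{eq:complexity}.
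\end{proof}

\textbf{Known $\beta$:} If $\gamma_t$ is held at a constant $\gamma\ge4\beta$, the third term on the right of \eqref{eq:regret} vanishes, and Lemma~\ref{lem:key} lets the Bregman terms absorb the fourth. Hence \eqref{eq:complexity} holds with $V=\frac52\Delta(u^{(0)})+\gamma\|u^{(0)}-x^*\|^2$, even for unbounded $\dom$. The case $\gamma=8\beta$ is \cite[Theorem C.1]{liu}.

\section{Analysis of Algorithm~\ref{alg:AdaVRAG}}\label{sec:B}

This section proves Theorem~\ref{thm:second}. Again $\E_t$ conditions on the indices drawn before iteration $t$. They now determine $x_{t-1}$ and $\avx_{t-1}$, and $\E_t[g_t]=\nabla f(\avx_{t-1})$. In this section we put $W_0=\frac14$, $W_s=n/(q^{(s)}a^{(s)})$ for $s\ge1$, and
\[
d_t=x_t-x_{t-1},\qquad P_t=\frac{\gamma_t}2\|x_t-x^*\|^2,\qquad
\rho_t=\frac{D^2}2(\gamma_t-\gamma_{t-1})+\frac{\beta-\gamma_{t-1}}2\|d_t\|^2 .
\]

\subsection{Single iteration progress}

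\begin{lem}\label{lem:step}
If $q\ge\frac{a(2-a)}{1-a}$, then $\E_t[\Delta(\avx_t)]\le(1-a)\Delta(u)+qa\,\E_t[P_{t-1}-P_t+\rho_t]$.
\end{lem}

\begin{proof}
Let $y=\avx_{t-1}$, $\xi=\nabla f(y)-g_t$ and $\ell=\Delta-B(\cdot,y)$. As before, $\ell$ is convex and $\ell(x^*)\le0$. Since $\avx_t-y=ad_t$, the upper bound in \eqref{eq:smooth} gives
\[
\Delta(\avx_t)=\ell(\avx_t)+B(\avx_t,y)\le a\ell(x_t)+(1-a)\big(\Delta(u)-B(u,y)\big)+\frac{\beta a^2}2\|d_t\|^2 .
\]
By \eqref{eq:growth} for the objective that defines $x_t$, and then by $\|x_t-x^*\|\le D$,
\begin{align*}
\ell(x_t)\le\ell(x_t)-\ell(x^*)
&\le\ip{\xi}{x_t-x^*}+\frac{q\gamma_{t-1}}2\big(\|x_{t-1}-x^*\|^2-\|x_t-x^*\|^2-\|d_t\|^2\big)\\
&\le\ip{\xi}{x_t-x^*}+q\Big(P_{t-1}-P_t+\rho_t-\frac\beta2\|d_t\|^2\Big).
\end{align*}
We have $\E_t[\xi]=0$, and $\E_t\|\xi\|^2\le\E_t\|g_t-\nabla f(u)\|^2\le2\beta B(u,y)$ by \eqref{eq:smooth}. Young's inequality yields
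\[
a\,\E_t\ip{\xi}{x_t-x^*}=a\,\E_t\ip{\xi}{d_t}\le(1-a)B(u,y)+\frac{\beta a^2}{2(1-a)}\E_t\|d_t\|^2 .
\]
Combine the three displays. The terms in $B(u,y)$ cancel, and $\E_t\|d_t\|^2$ has the coefficient $\frac{\beta a}2\big(a+\frac a{1-a}-q\big)\le0$.
\end{proof}

\subsection{Bound for the residual term}

An integral comparison handles both step size rules.

\begin{lem}\label{lem:residual}
On every run, the sum of $\rho_t$ over all iterations of all epochs is at most $R/2$.
\end{lem}

\begin{proof}
We claim that $2\rho_t\le\int_{\gamma_{t-1}}^{\gamma_t}\phi(w)\,dw$, where
\[
\phi(w)=\begin{cases}
2\beta(\eta^2+D^2)/w-(2\eta^2-D^2)&\text{for Option I},\\
2D^2+\eta^2(\beta-w)&\text{for Option II}.
\end{cases}
\]
Recall that $\|d_t\|^2=\eta^2\theta_t\le D^2$. For Option I, the inequalities $\sqrt{1+\theta}\le1+\theta/2$ and $\theta\le(1+\theta)\log(1+\theta)$ give, respectively,
\[
\gamma_{t-1}\|d_t\|^2\ge2\eta^2(\gamma_t-\gamma_{t-1}),\qquad
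\|d_t\|^2\le2(\eta^2+D^2)\log\frac{\gamma_t}{\gamma_{t-1}},
\]
and the claim follows. For Option II, $2\rho_t=(\gamma_t-\gamma_{t-1})(D^2+\eta^2(\beta-\gamma_{t-1}))$, and $\gamma_{t-1}\ge w-D^2/\eta^2$ on the interval of integration. The intervals are consecutive, so the sum of all $2\rho_t$ is at most $\int_\gamma^\infty\phi(w)^+dw\le R$.
\end{proof}

\subsection{Parameter bound}

\begin{lem}\label{lem:weights2}
With the parameters of Theorem~\ref{thm:second}, every epoch $s$ has $q\ge\frac{a(2-a)}{1-a}$ and $(1-a)W_s\le W_{s-1}$. Moreover, $W_s=\frac14(4n)^{1-2^{-s}}$ for $0\le s\le s_0$, and $W_{s_0+m}\ge nm^2/26$ for $m\ge1$.
\end{lem}

\begin{proof}
The condition on $q$ reads $a^2(2-a)\le1$ for $s\le s_0$ and $1\le\frac83$ for $s>s_0$, and both hold. For $1\le s\le s_0$ we have $W_s=n(1-a)=n(4n)^{-2^{-s}}$, and hence $(1-a)W_s=W_{s-1}$.

For $s=s_0+m$ with $m\ge1$, let $v=3+2m/c$ and $v'=v-2/c\ge3$. Then $a=2/(v+1)$, so
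\[
W_s=\frac{3n}{64}\Big(v^2+v-1-\frac1v\Big),\qquad(1-a)W_s=\frac{3n}{64}\Big(v^2-v-1+\frac1v\Big).
\]
In particular $W_s\ge\frac{3n}{64}v^2\ge\frac{3nm^2}{16c^2}\ge\frac{nm^2}{26}$. The first formula, evaluated at $v'$, equals $W_{s-1}$ if $m\ge2$, and equals $n/2\le W_{s_0}$ if $m=1$. Therefore
\[
W_{s-1}-(1-a)W_s\ge\frac{3n}{64}(v+v')\Big(1-\frac2c-\frac1{vv'}\Big).
\]
The right side is nonnegative, because $c>2$ and $2c^2=3(c+1)$ give
\[
vv'\Big(1-\frac2c\Big)\ge3\Big(3+\frac2c\Big)\Big(1-\frac2c\Big)=9-\frac{12(c+1)}{c^2}=1.\qedhere
\]
\end{proof}

\subsection{Putting it all together}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Average Lemma~\ref{lem:step} over epoch $s$ and multiply by $W_s$. By convexity of $\Delta$ and Lemma~\ref{lem:weights2},
\[
W_s\,\E[\Delta(u^{(s)})]\le W_{s-1}\,\E[\Delta(u^{(s-1)})]+\E\Big[P_0-P_n+\sum_{t=1}^n\rho_t\Big].
\]
Summing over $s$ and applying Lemma~\ref{lem:residual}, we obtain
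\[
W_S\,\E[\Delta(u^{(S)})]\le\frac14\Delta(u^{(0)})+\frac\gamma2\|u^{(0)}-x^*\|^2+\frac R2\le\frac V2 .
\]
An epoch takes $3n$ gradient evaluations. By the bounds on $W_s$ in Lemma~\ref{lem:weights2}, the two cases of Section~\ref{sec:finish} apply, now with $m=\lceil\sqrt{13V/(n\epsilon)}\,\rceil$, and they give \eqref{eq:complexity}.
\end{proof}

\end{document}
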